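\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newenvironment{pf}[1]{\par\noindent\textsc{Proof of #1}. }{\hfill$\Box$\par\medskip}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Ea}{\mathcal{E}_a}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eff}{\mathrm{eff}}

\title{The price of spectral cut-off in minimax signal detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
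\maketitle

\begin{abstract}
We determine how much is lost when spectral cut-off statistics are used to detect a signal lying in an ellipsoid, in the Gaussian sequence model for direct and inverse problems. The efficiency of a class of tests is the squared minimax separation radius divided by the best squared radius within the class. Let the second kind error probability be fixed and let the level $\alpha$ tend to $0$. The smallest efficiency over all ellipsoids, operators and noise levels then converges to $1/2$ for one cut-off test, to $1-(k/(k+1))^k$ for unions of $k$ such tests, and to $1-1/e$ for unions of any number of them. It converges to $k/(k+1)$ for arbitrary functions of $k$ cut-off statistics, and to $1-2^{-k}$ for arbitrary functions of the energies of $k$ coordinate projections. For fixed error probabilities, vanishing noise and any operator satisfying a Lindeberg-type condition, the smallest limiting efficiency of one cut-off test is an explicit constant, approximately $0.5957$. In the latter regime, no union of cut-off tests attains the sharp minimax constant of a mildly ill-posed problem with Sobolev-type smoothness. This proves a conjecture of Marteau and Sapatinas in a stronger form.

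\medskip\noindent
{\bf AMS 2000 subject classifications:} 62G10, 62C20

\medskip\noindent
{\bf Keywords and phrases:} Gaussian sequence models, Ingster filters, inverse problems, minimax signal detection, sharp constants, spectral cut-off.
\end{abstract}

\section{Introduction}

Suppose that the data come from the Gaussian sequence model (GSM)
\begin{equation}\label{gsm}
Y_j=b_j\theta_j+\eps\,\xi_j,\qquad j\in\mathbb{N}=\{1,2,\dots\}.
\end{equation}
The numbers $b_j>0$ and $\eps>0$ are known, the $\xi_j$ are independent $\mathcal N(0,1)$ variables, and $\Pb_\theta$ is the law of the data. The $b_j$ are the singular values of an operator. They are constant in a direct problem and tend to $0$ in an ill-posed one. We test $\theta=0$ against the signals of sufficiently large $l^2$-norm in the ellipsoid
$$
\Ea=\Big\{\theta:\ \sum_j a_j^2\theta_j^2\le 1\Big\},\qquad 0<a_1\le a_2\le\cdots,\quad a_j\to+\infty .
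$$
The standard tool is the spectral cut-off statistic with bandwidth $D$,
$$
T_D=\sum_{j=1}^D b_j^{-2}(Y_j^2-\eps^2).
$$

Tests based on $T_D$ are known to be optimal up to constants under conditions on $a$ and $b$ (see \cite{Baraud}, \cite{LLM}, \cite{MM}, \cite{SJ}, and \cite{WW} for a local version). Unions of such tests over several bandwidths are the usual route to adaptation (see \cite{Spokoiny}, \cite{BHL}, \cite{SJ}). Sharp minimax constants, as $\eps\to0$, are obtained with the smoother Ingster filters (see \cite{E90}, \cite{Ingster}, \cite{IS}, \cite{ISS}, and \cite{E08} for moderate deviations). For Sobolev ellipsoids in the direct problem, the dependence of the minimax radius on both error probabilities is given, up to constants, in \cite{Kim}.

Marteau and Sapatinas \cite{MS} compared the two kinds of filters. They showed that, under growth conditions on $a$ and $b$, the radius of a cut-off test is at most a constant times the minimax radius. In their Section 4.3.4 they conjectured that, in mildly ill-posed problems, the ratio of the two radii does not tend to $1$. In estimation, it has been known since \cite{DLM} that truncation costs at most a factor $4.44$ in risk over every ellipsoid. We know of no earlier determination of the worst-case cost in testing, for one bandwidth or for several.

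Our aim is to find this cost, and to see how much of it can be recovered with more bandwidths. Efficiency is measured by the ratio of squared radii.
\begin{itemize}
\item (non-asymptotic framework) Fix the second kind error probability. Theorem \ref{thm:na} gives the smallest efficiency over all $(a,b,\eps)$ for three families of tests built on $k$ statistics, up to a remainder of order $(\ln(1/\alpha))^{-1/4}$. As $\alpha\to0$, one cut-off test loses at worst a factor $\sqrt2$ in radius, and the best union of arbitrarily many loses at worst $\sqrt{e/(e-1)}$. Neither factor can be reduced.
\item (asymptotic framework) Fix both error probabilities and let $\eps\to0$. Under a Lindeberg-type condition on $b$, the worst factor for one cut-off test is approximately $1.2957$ (Theorem \ref{thm:as}).
\item (mildly ill-posed problems) In the same regime, with $a$ and $b$ of polynomial order, no union of cut-off tests has the sharp constant, whatever its bandwidths and thresholds (Theorem \ref{thm:mild}). The conjecture of \cite{MS} is the case of one bandwidth.
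\end{itemize}

Section \ref{s:set} defines the classes of tests. Section \ref{s:bounds} derives lower and upper bounds on their radii. Section \ref{s:main} gathers these bounds into the main theorems and treats the mildly ill-posed example. Section \ref{s:conc} describes what remains open.

We use the following notation. Products of sequences are taken term by term, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $l^2$, and $[n]=\{1,\dots,n\}$. We write $c\sim d$ if $c/d\to1$, and $c\asymp d$ if $c/d$ stays between two positive constants. The $\mathcal N(0,1)$ distribution function is $\Phi$, and $t_y=\Phi^{-1}(y)$.

\section{Minimax signal detection with cut-off statistics}\label{s:set}

\subsection{Separation radii and filters}

Let $\alpha,\beta\in\,]0,1[$ with $\alpha+\beta<1$. A test is a measurable function $\Psi$ of the data with values in $\{0,1\}$. It is an $\alpha$-level test if $\Pb_0(\Psi=1)\le\alpha$.

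\begin{definition}
A signal $\theta\in\Ea$ is missed by $\Psi$ if $\Pb_\theta(\Psi=0)>\beta$. The separation radius of an $\alpha$-level test is
$r_\eps(\Psi)=\sup\{\|\theta\|:\theta\in\Ea\text{ is missed by }\Psi\}$.
The minimax separation radius $\tilde r_\eps$ is the infimum of $r_\eps(\Psi)$ over all $\alpha$-level tests.
\end{definition}

These are the radii of \cite{Baraud} and \cite{MS}. Put $\sigma_j=\eps/b_j$ and $Z_j=Y_j/b_j=\theta_j+\sigma_j\xi_j$. A filter is a finitely supported sequence $w\ge0$, and its statistic is
$$
T(w)=\sum_j w_j(Z_j^2-\sigma_j^2).
$$
Thus $T_D=T(\one_{[D]})$, and we set $T_0=0$. Up to normalization, the Ingster filters are
$$
\phi_j=\phi_j^\lambda=(1-\lambda a_j^2)_+,\qquad\lambda>0.
$$
They are non-increasing in $j$, take values in $[0,1[$, and satisfy
\begin{equation}\label{bias}
\langle\phi^\lambda,\theta^2\rangle\ge\|\theta\|^2-\lambda\qquad\text{for all }\theta\in\Ea .
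\end{equation}

\subsection{Three families of tests}

\begin{definition}\label{def:cl}
For $k\in\mathbb N$, we consider the following classes of $\alpha$-level tests.
\begin{itemize}
\item $\cM_k$ (multiple cut-off tests): reject when $T_D>\tau_D$ for some $D\in\mathcal D$, where $\mathcal D\subset\mathbb N$ has at most $k$ elements and the thresholds $\tau_D$ are arbitrary. Here $k=\infty$ is also allowed.
\item $\cC_k$: measurable functions of $k$ cut-off statistics $T_{D_1},\dots,T_{D_k}$.
\item $\cP_k$: measurable functions of $T(\one_{J_1}),\dots,T(\one_{J_k})$, where $J_1,\dots,J_k\subset\mathbb N$ are arbitrary finite sets.
\end{itemize}
All choices may depend on $a,b,\eps,\alpha,\beta$. The efficiency of a class $\cT$ is
$$
\eff(\cT)=\frac{\tilde r_\eps^{\,2}}{\inf_{\Psi\in\cT}r^2_\eps(\Psi)}\in\,]0,1].
$$
\end{definition}

The best tests in $\cM_1$ use the exact null quantile of $T_D$; they are the tests $\Psi_{D,P}$ of \cite{MS}. To these classes we attach the constants
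\begin{equation}\label{gam}
\begin{aligned}
\gamma(\cM_k)&=1-\Big(\frac{k}{k+1}\Big)^k, &\qquad \gamma(\cM_\infty)&=1-\frac1e,\\
\gamma(\cC_k)&=1-\frac1{k+1}, & \gamma(\cP_k)&=1-\frac1{2^k}.
\end{aligned}
\end{equation}

\section{Control of the separation radii}\label{s:bounds}

\subsection{Non-asymptotic control}

In this part $x=\ln(1/\alpha)$. The letter $C$ denotes constants that depend only on $\beta$, and $x$ is assumed to exceed a constant that depends only on $\beta$. The triple $(a,b,\eps)$ is arbitrary.

\subsubsection{A threshold for arbitrary filters}

Let $h(v)=\frac12(v-\ln(1+v))$ be the Kullback--Leibler divergence of $\mathcal N(0,1+v)$ from $\mathcal N(0,1)$. Let $\cB_x$ be the convex set of finitely supported sequences $m\ge0$ with $\sum_jh(m_j/\sigma_j^2)\le x$, and define
$$
N_x(w)=\sup_{m\in\cB_x}\langle w,m\rangle .
$$
This functional is monotone and positively homogeneous in $w$. Since $h$ is convex and $h(0)=0$, we also have $N_{x'}\le(x'/x)N_x$ for $x'\ge x$. The next lemma is a form of the chi-square bounds of \cite{LM}.

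\begin{lemma}\label{lem:N}
Let $w$ be a filter, $s_2=\|w\sigma^2\|$ and $s_\infty=\max_jw_j\sigma_j^2$.
\begin{itemize}
\item[(a)] $\max(2\sqrt x\,s_2,\,2xs_\infty)\le N_x(w)\le2\sqrt x\,s_2+2xs_\infty$.
\item[(b)] $\Pb_0(T(w)>N_x(w))\le e^{-x}$.
\item[(c)] Let $\delta_0=\sqrt{5/(\beta x)}\le1$. If $\tau>N_x(w)$ and $\langle w,\theta^2\rangle\ge(1+\delta_0)\tau$, then $\Pb_\theta(T(w)\le\tau)\le\beta$.
\end{itemize}
\end{lemma}

\begin{pf}{Lemma \ref{lem:N}}
Assume $w\ne0$. The lower bounds in (a) follow from $h(v)\le\min(v^2/4,v/2)$. For $0\le z<1/2$, let
$$
\psi(z)=\ln\Eb e^{z(\xi_1^2-1)}=-z-\tfrac12\ln(1-2z)\le\frac{z^2}{1-2z}.
$$
Then $zv\le\psi(z)+h(v)$, with equality at $v=2z/(1-2z)$. Taking $z_j=gw_j\sigma_j^2$ with $0<g<1/(2s_\infty)$ gives $N_x(w)\le x/g+gs_2^2/(1-2gs_\infty)$. The choice $1/g=2s_\infty+s_2/\sqrt x$ completes (a).

For (b), choose $g$ instead so that $v_j=2z_j/(1-2z_j)$ satisfies $\sum_jh(v_j)=x$, which is possible by continuity. Then $gN_x(w)\ge\sum_jz_jv_j=x+\sum_j\psi(z_j)$, and Markov's inequality for $e^{gT(w)}$ applies.

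For (c), let $E=\langle w,\theta^2\rangle=\Eb_\theta T(w)$. By (a), the variance of $T(w)$ is at most $2s_2^2+4s_\infty E\le(\tau^2/2+2\tau E)/x$. Dividing by $(E-\tau)^2$ gives at most $5/(x\delta_0^2)=\beta$, and Chebyshev's inequality concludes.
\end{pf}

\subsubsection{The minimax separation radius}

We need a benchmark for $\tilde r_\eps$ that loses no constant factor. It is
$$
R_x=\inf_{\lambda>0}\big[\lambda+N_x(\phi^\lambda)\big].
$$
The lower bound below uses a Gaussian prior, as in \cite{E90}, and compares a divergence with $\ln(1/\alpha)$, as in Stein's lemma and in \cite{Kim}. A few coordinates are frozen so that the prior concentrates for every $(a,b,\eps)$.

\begin{proposition}\label{prop:mm}
We have $(1-Cx^{-1/4})R_x\le\tilde r_\eps^{\,2}\le(1+\delta_0)R_x$.
\end{proposition}

\begin{pf}{Proposition \ref{prop:mm}}
For $c>N_x(\phi^\lambda)$, the test $\one_{\{T(\phi^\lambda)>c\}}$ has level $\alpha$. By (\ref{bias}) and Lemma \ref{lem:N}(c), its squared radius is at most $\lambda+(1+\delta_0)c$. This gives the upper bound.

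\medskip\noindent{\bf Duality:}
The function $f(y)=\sup\{\sum_jm_j:m\in\cB_x,\ \sum_ja_j^2m_j\le y\}$ is finite, concave and non-decreasing on $[0,\infty[$. Let $\lambda_0\ge0$ be a supergradient at $y=1$. Then $\sum_j(1-\lambda_0a_j^2)m_j\le f(1)-\lambda_0$ on $\cB_x$. For $\lambda>\lambda_0$, apply this to the restriction of $m$ to the support of $\phi^\lambda$. We get $N_x(\phi^\lambda)\le f(1)-\lambda_0$, and letting $\lambda\downarrow\lambda_0$ gives $R_x\le f(1)$.

\medskip\noindent{\bf The prior:}
Take $m\in\cB_x$ with $\sum_ja_j^2m_j\le1$ and $\rho=\sum_jm_j>0$. Put $A^2=80/(1-\beta)$, $\delta=Ax^{-1/4}<1/2$ and $v_j=(1-\delta)m_j/\sigma_j^2$. By convexity, $\sum_jh(v_j)\le(1-\delta)x$. Call $j$ heavy if
$$
m_j>\rho/\sqrt x,\qquad\text{or}\qquad a_j^2m_j>1/\sqrt x,\qquad\text{or}\qquad v_j>\sqrt x,
$$
and light otherwise. Since $h(v)\ge v/4$ for $v\ge3$, there are at most $6\sqrt x$ heavy indices, and $v_j\le4x$ for all $j$.

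Set $\theta_j=\sigma_j\sqrt{v_j}$ for heavy $j$, and draw independent $\theta_j$ with law $\mathcal N(0,\sigma_j^2v_j)$ for light $j$. The variables $\|\theta\|^2/\rho$ and $\sum_ja_j^2\theta_j^2$ have variances at most $2/\sqrt x$. The first has mean $1-\delta$ and the second has mean at most $1-\delta$. Hence, with probability at least $1-4/A^2$,
\begin{equation}\label{good}
\theta\in\Ea\qquad\text{and}\qquad\|\theta\|^2\ge(1-2\delta)\rho .
\end{equation}

\noindent{\bf The likelihood ratio:}
Under the mixture $\mathbb Q$, the $Z_j/\sigma_j$ are independent, with law $\mathcal N(\sqrt{v_j},1)$ for heavy $j$ and $\mathcal N(0,1+v_j)$ for light $j$. Let $\Lambda=\ln(d\mathbb Q/d\Pb_0)$. Using $v^2/2\le2(1+v)h(v)$, we find
\begin{align*}
\Eb_{\mathbb Q}\Lambda&=\sum_jh(v_j)+\frac12\sum_{\rm heavy}\ln(1+v_j)\le(1-\delta)x+3\sqrt x\ln(1+4x)\le(1-2\delta/3)x,\\
\mathrm{Var}_{\mathbb Q}\Lambda&=\sum_{\rm light}\frac{v_j^2}2+\sum_{\rm heavy}v_j\le2(1+\sqrt x)x+2\Eb_{\mathbb Q}\Lambda\le4x^{3/2}.
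\end{align*}
Every $\alpha$-level test therefore satisfies
$$
\mathbb Q(\Psi=1)\le\mathbb Q\big(\Lambda>(1-\delta/3)x\big)+\alpha e^{(1-\delta/3)x}\le36/A^2+e^{-\delta x/3}.
$$
Since $1-40/A^2-e^{-\delta x/3}>\beta$, the test misses some $\theta$ satisfying (\ref{good}). Thus $\tilde r_\eps^{\,2}\ge(1-2\delta)f(1)\ge(1-2\delta)R_x$.
\end{pf}

\subsubsection{Upper bounds: rounding the Ingster filter}

\begin{proposition}\label{prop:up}
For each class $\cT$ of Definition \ref{def:cl} and every $(a,b,\eps)$,
$$
\inf_{\Psi\in\cT}r_\eps^2(\Psi)\le(1+Cx^{-1/2})\,R_x/\gamma(\cT).
$$
\end{proposition}

\begin{pf}{Proposition \ref{prop:up}}
Fix $\lambda>0$ and $c>N_x(\phi)$, where $\phi=\phi^\lambda$. It suffices to prove the bound with $\lambda+c$ in place of $R_x$. For $y>0$, let $D(y)=\#\{j:\phi_j\ge y\}$.

\medskip\noindent{\bf The classes $\cC_k$ and $\cP_k$:}
Let $K=k+1$ for $\cC_k$ and $K=2^k$ for $\cP_k$. Put $w=\lfloor K\phi\rfloor/K$ and $\Psi=\one_{\{T(w)>c\}}$. This test has level $\alpha$ because $w\le\phi$. We have $KT(w)=\sum_{i=1}^{K-1}T_{D(i/K)}$, so $\Psi\in\cC_k$ in the first case. In the second case, the binary digits of the integers $Kw_j<2^k$ define $k$ finite sets, so $\Psi\in\cP_k$. Since $w\ge\phi-1/K$, a missed signal satisfies
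$$
(1-1/K)\|\theta\|^2-\lambda\le\langle w,\theta^2\rangle\le(1+\delta_0)c .
$$

\noindent{\bf The class $\cM_k$:}
Suppose first that $k\le\sqrt x$. For $1\le i\le k$, put
$$
q=\frac k{k+1},\qquad D_i=D(q^i),\qquad\tau_i=\Big(1+\frac{\ln k}x\Big)c\,q^{-i},
$$
and reject when $T_{D_i}>\tau_i$ for some $i$. As $q^i\one_{[D_i]}\le\phi$, we have $\tau_i>N_{x+\ln k}(\one_{[D_i]})$, so the test has level $\alpha$. A missed signal satisfies $\sum_{j\le D_i}\theta_j^2\le(1+\delta_0)\tau_i$ for all $i$. Moreover,
$$
\phi\le q^k+\sum_{i=1}^k(q^{i-1}-q^i)\one_{[D_i]}\qquad\text{and}\qquad\sum_{i=1}^k(q^{i-1}-q^i)q^{-i}=1 .
$$
By (\ref{bias}), it follows that $(1-q^k)\|\theta\|^2\le\lambda+(1+\delta_0)(1+x^{-1}\ln k)c$.

If $\sqrt x<k\le\infty$, use only $\lfloor\sqrt x\rfloor$ bandwidths. This changes $\gamma$ by at most $1/\lfloor\sqrt x\rfloor$, because $e^{-1}\le(l/(l+1))^l\le e^{-1}(1+1/l)$ for every $l\in\mathbb N$.
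\end{pf}

\subsubsection{Lower bounds: a least favourable problem}

Let $n=\lfloor x^{1/4}\rfloor$. A statistic that sums over a block does not record where in the block the energy lies. The signal can place it on the first coordinate, where the ellipsoid constraint is weakest. The noise can imitate it on the last coordinate, where the variance is largest. The next lemma makes this precise. It uses the event $\Omega=\{\sum_{j\le n}\xi_j^2\le n^2\}$, which has probability at least $1-1/n$.

\begin{lemma}\label{lem:block}
Assume that $\sigma_1^2\le\dots\le\sigma_n^2\le e^n\sigma_1^2$. Let $I_1,\dots,I_l$ be disjoint non-empty subsets of $[n]$, and put $U_i=\sum_{j\in I_i}Z_j^2$ and $\bar\sigma_i=\sigma_{\max I_i}$. Let $\theta$ be supported in $[n]$, with
\begin{equation}\label{cap}
\sum_{i=1}^l\frac1{2x\bar\sigma_i^2}\sum_{j\in I_i}\theta_j^2\le\Big(1-\frac2n\Big)^2 .
\end{equation}
Let $F$ be an event determined by $U_1,\dots,U_l$ and $(Z_j)_{j>n}$, with $\Pb_0(F)\le\alpha$. Then $\Pb_\theta(F\cap\Omega)\le n^{-2}$, provided $n$ exceeds an absolute constant.
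\end{lemma}

\begin{pf}{Lemma \ref{lem:block}}
Under $\Pb_\theta$ and on $\Omega$, the triangle inequality and $n^2\le\sqrt x$ give
$$
\Big(\sum_iU_i/\bar\sigma_i^2\Big)^{1/2}\le\sqrt{2x}\,(1-2/n)+n\le\sqrt{2x}\,(1-1/n).
$$
So $\Omega$ implies the event $F'=\{\sum_iU_i/(2\bar\sigma_i^2)\le x-x/n\}$.

Let $\nu$ be the uniform probability on the unit sphere of $\mathbb R^{I_i}$. In polar coordinates, the ratio of the densities of $U_i$ under $\Pb_\theta$ and $\Pb_0$, at a point $z>0$, is
$$
\frac{\int\exp\{-\sum_{j\in I_i}(\sqrt z\,\omega_j-\theta_j)^2/(2\sigma_j^2)\}\,d\nu(\omega)}{\int\exp\{-z\sum_{j\in I_i}\omega_j^2/(2\sigma_j^2)\}\,d\nu(\omega)}.
$$
The numerator is at most $1$. In the denominator, keep only the cap of Euclidean radius $\zeta=(xe^n)^{-1/2}$ around the basis vector of index $\max I_i$. At most $(3/\zeta)^{|I_i|}$ caps of this radius are needed to cover the sphere, so its measure is at least $(\zeta/3)^{|I_i|}$. On this cap, $\sum_j\omega_j^2/\sigma_j^2\le(1+1/x)/\bar\sigma_i^2$.

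The $U_i$ and the sequence $(Z_j)_{j>n}$ are independent, and the latter has the same law under both measures. On $F'$, their joint likelihood ratio is thus at most $(3/\zeta)^ne^{x-x/n+1}$. Since $n^4\le x<(n+1)^4$, we obtain, for large $n$,
$$
\Pb_\theta(F\cap F')\le\big(9(n+1)^4e^n\big)^{n/2}e^{1-n^3}\le n^{-2}.
$$
\end{pf}

\begin{proposition}\label{prop:low}
For each class $\cT$ of Definition \ref{def:cl}, there exist $\lambda,c\in[1/8,1/2]$ with $\lambda+c=\gamma(\cT)$ such that, in the problem
\begin{equation}\label{ex}
a_j^2=\frac j{n\lambda},\qquad b_j^2=\max\Big(1-\frac jn,\frac1n\Big),\qquad\eps^2=\frac c{2x},
\end{equation}
we have $\tilde r_\eps^{\,2}\le\gamma(\cT)+C/n$, while $r_\eps^2(\Psi)\ge1-12/n$ for every $\Psi\in\cT$.
\end{proposition}

\begin{pf}{Proposition \ref{prop:low}}
In (\ref{ex}), $\phi_j^\lambda\sigma_j^2$ equals $c/(2x)$ for $j<n$ and vanishes otherwise. Lemma \ref{lem:N}(a) gives $R_x\le\lambda+c(1+\sqrt{n/x})$, and the bound on $\tilde r_\eps$ follows from Proposition \ref{prop:mm}.

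Given $\Psi$, we take $\theta_j^2=(1-12/n)\mu_j$, where $\mu$ is a probability vector on $[n]$. Note that $b_j^2\le1-j/n+1/n$ on $[n]$, that $\lambda,c\ge1/8$, and that $(1-12/n)(1+8/n)\le(1-2/n)^2$. Hence $\theta\in\Ea$ as soon as
\begin{equation}\label{c1}
\sum_j\mu_j\,\frac{j-1}n\le\lambda,
\end{equation}
and (\ref{cap}) holds as soon as
\begin{equation}\label{c2}
\sum_i\mu(I_i)\Big(1-\frac{\max I_i}n\Big)\le c .
\end{equation}

\noindent{\bf The classes $\cC_k$ and $\cP_k$:}
Let $K=k+1$ or $K=2^k$, respectively, and $\lambda=c=(1-1/K)/2$. The $k$ index sets used by $\Psi$ generate a partition $I_1,\dots,I_l$ of $[n]$ with $l\le K$. The test is a function of the corresponding $U_i$ and of $(Z_j)_{j>n}$. Let $\mu$ put mass $|I_i|/n$ at $\min I_i$. The elements of $I_i$ are distinct integers, so
$$
\sum_i|I_i|(\min I_i-1)\le\sum_{j=1}^n(j-1)-\sum_i\binom{|I_i|}2=\frac12\Big(n^2-\sum_i|I_i|^2\Big)\le\frac{n^2}2\Big(1-\frac1K\Big).
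$$
This is (\ref{c1}). The same bound for $\sum_i|I_i|(n-\max I_i)$ is (\ref{c2}). By Lemma \ref{lem:block}, $\Pb_\theta(\Psi=1)\le n^{-1}+n^{-2}<1-\beta$, so $\theta$ is missed.

\medskip\noindent{\bf The class $\cM_k$:}
With $q=k/(k+1)$, take $c=q^{k+1}$ and $\lambda=1-q^k-c$. For $k=\infty$, take $c=1/e$ and $\lambda=1-2/e$. These numbers lie in $[1/8,1/2]$, since $1/4\le q^{k+1}\le1/e\le q^k\le1/2$.

Let $D_1<\dots<D_l$, $0\le l\le k$, be the bandwidths of $\Psi$ for which $y_i:=1-D_i/n>c$. Put $D_0=0$ and $y_0=1$, and define
$$
E_0=0,\qquad E_i=c/y_i\quad(1\le i\le l),\qquad E_{l+1}=1 .
$$
Let $\mu$ put mass $E_{i+1}-E_i$ at $D_i+1$, for $0\le i\le l$. For each $D\in\mathcal D$, condition (\ref{c2}) holds for the single block $[D\wedge n]$. Indeed, it is an equality if $D$ is one of the $D_i$, and otherwise $1-(D\wedge n)/n\le c$.

Summation by parts gives
$$
1-\sum_j\mu_j\frac{j-1}n=y_l+c\sum_{i=1}^l\Big(\frac{y_{i-1}}{y_i}-1\Big)\ge y_l+ck\big(y_l^{-1/k}-1\big).
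$$
The last step is the arithmetic--geometric mean inequality, after adding $k-l$ ratios equal to $1$. The right-hand side is convex in $y_l$. Its minimum is attained at $y_l=q^k$ and equals $q^k+c=1-\lambda$. For $k=\infty$, the lower bound is $y_l+c\ln(1/y_l)\ge2/e=1-\lambda$. Thus (\ref{c1}) holds.

The rejection region is the union of at most $n$ events, each of null probability at most $\alpha$. There is one for each $D\in\mathcal D$ with $D<n$, and one for all $D\ge n$ together. Lemma \ref{lem:block} applies to each of them, with the block $[D\wedge n]$. Hence $\Pb_\theta(\Psi=1)\le2/n<1-\beta$, and $\theta$ is missed.
\end{pf}

\subsection{Asymptotic control}\label{s:ascontrol}

Now $a,b,\alpha,\beta$ are fixed and $\eps\to0$. We assume that
\begin{equation}\label{G}
\frac{\max_{j\le D}b_j^{-4}}{B_D}\to0\quad\text{as }D\to+\infty,\qquad\text{where }B_D=\sum_{j\le D}b_j^{-4}.
\end{equation}
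This is weaker than the condition in the last remark of Section 4 of \cite{MS}, and it implies $B_D\to+\infty$. Put $\kappa=\sqrt2\,(t_{1-\alpha}-t_\beta)$, $V(\lambda)=\|\phi^\lambda\sigma^2\|$ and, for $\kappa'>0$,
$$
G_\eps(\kappa')=\min_{\lambda>0}\big[\lambda+\kappa'V(\lambda)\big],\qquad
M_\eps=\min_{D\ge0}\big[a_{D+1}^{-2}+\kappa\eps^2\sqrt{B_D}\big].
$$
Both minima are attained, because $V(0+)=B_\infty=+\infty$, and both tend to $0$. The first assertion below is the sharp asymptotics of \cite{E90} and \cite{ISS}, in dual form. We recall its proof because inequality (\ref{NP}) is needed later.

\begin{proposition}\label{prop:as}
Under (\ref{G}), $\tilde r_\eps^{\,2}\sim G_\eps(\kappa)$ and $\inf_{\Psi\in\cM_1}r_\eps^2(\Psi)\sim M_\eps$.
\end{proposition}

\begin{pf}{Proposition \ref{prop:as}}
Let $w=w_\eps$ be non-zero filters with $\max_jw_j\sigma_j^2=o(\|w\sigma^2\|)$. The statistic $T(w)/(\sqrt2\|w\sigma^2\|)$ is the sum of three terms: its mean $g$, a term linear in $\xi$ with variance $o(1)\,g$, and a term free of $\theta$. The last one is asymptotically $\mathcal N(0,1)$ by Lyapunov's theorem. The test comparing $T(w)$ with its null $(1-\alpha)$-quantile thus satisfies, uniformly in $\theta$,
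\begin{equation}\label{power}
\Pb_\theta(\Psi=0)=\Phi\Big(t_{1-\alpha}-\frac{\langle w,\theta^2\rangle}{\sqrt2\,\|w\sigma^2\|}\Big)+o(1).
\end{equation}

\noindent{\bf The minimax radius:}
Let $\kappa'=\kappa'_\eps\to\sqrt2\,u$, with $0<u<\infty$. Let $\lambda$ attain $G_\eps(\kappa')$, and write $\phi=\phi^\lambda$ and $V=V(\lambda)$. Then $\lambda\to0$, so $V/\eps^2\to+\infty$. Since $\phi$ is non-increasing, we also have $\phi_j\sigma_j^2/V\le b_j^{-2}/\sqrt{B_j}$. With (\ref{G}), these two facts give $\max_j\phi_j\sigma_j^2=o(V)$.

Put $v_j=\kappa'\phi_j\sigma_j^2/V$ and $\bar\theta_j^2=\sigma_j^2v_j$. The first-order condition $1+\kappa'V'(\lambda)=0$ yields
\begin{equation}\label{foc}
\sum_ja_j^2\bar\theta_j^2=1,\qquad\|\bar\theta\|^2=\lambda+\langle\phi,\bar\theta^2\rangle=\lambda+\kappa'V=G_\eps(\kappa').
\end{equation}
Let $\Pb_\pi$ be the mixture obtained by giving the $\bar\theta_j$ independent symmetric signs, and let $L=d\Pb_\pi/d\Pb_0$. Under $\Pb_0$, $\ln L=\sum_j(\ln\cosh(\sqrt{v_j}\,\xi_j)-v_j/2)$. We have $\max_jv_j\to0$, $\sum_jv_j^2\to2u^2$ and $\ln\cosh y=y^2/2-y^4/12+O(y^6)$ on $\mathbb R$. Therefore
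\begin{equation}\label{lan}
\ln L=uW-u^2/2+o_{\Pb_0}(1),\qquad W=\frac{T(\phi)}{\sqrt2\,V}\stackrel{\mathcal L}{\longrightarrow}\mathcal N(0,1).
\end{equation}
Let $\ell=\exp(ut_{1-\alpha}-u^2/2)$. Then $\Pb_0(L>\ell)\to\alpha$ and $\Eb_0[L\one_{\{L\le\ell\}}]\to\Phi(t_{1-\alpha}-u)$. Expanding $\Eb_0[(\one_{\{L>\ell\}}-\Psi)(L-\ell)]$, we get, uniformly over $\alpha$-level tests,
\begin{equation}\label{NP}
\Pb_\pi(\Psi=0)\ge\Phi(t_{1-\alpha}-u)+\Eb_0\big[|\Psi-\one_{\{L>\ell\}}|\,|L-\ell|\big]+o(1).
\end{equation}
For fixed $\kappa'<\kappa$, this gives $\tilde r_\eps^{\,2}\ge G_\eps(\kappa')$ for small $\eps$. For fixed $\kappa'>\kappa$, (\ref{bias}) and (\ref{power}) give $\tilde r_\eps^{\,2}\le G_\eps(\kappa')$ for small $\eps$. The ratio $G_\eps(\kappa')/G_\eps(\kappa)$ lies between $1$ and $\kappa'/\kappa$, which proves the first assertion.

\medskip\noindent{\bf The cut-off radius:}
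The bandwidth attaining $M_\eps$ tends to infinity, and $\sum_{j>D}\theta_j^2\le a_{D+1}^{-2}$ on $\Ea$. So (\ref{power}) gives the upper bound.

Conversely, take cut-off tests with exact quantiles whose radii tend to $0$. Signals supported on the coordinate $D+1$ are missed, hence $D\to+\infty$. Fix $\kappa'<\kappa$. By (\ref{power}), for small $\eps$, every $\theta\in\Ea$ with $\sum_{j\le D}\theta_j^2\le\rho:=\kappa'\eps^2\sqrt{B_D}$ is missed. Signals on the first coordinate show that $\rho\to0$. The signal with $\theta_1^2=\rho$, $\theta_{D+1}^2=(1-a_1^2\rho)a_{D+1}^{-2}$ and no other non-zero coordinate then gives $r_\eps^2(\Psi)\ge(\kappa'/\kappa-o(1))M_\eps$.
\end{pf}

\begin{remark}\label{rem:star}
{\rm If $\theta\in\Ea$ and $\|\theta\|^2\ge G_\eps(\kappa)$, then (\ref{bias}) and the Cauchy--Schwarz inequality give $\|\theta^2/\sigma^2\|\ge\kappa$, with equality at $\bar\theta$ for $\kappa'=\kappa$. Hence $G_\eps(\kappa)^{1/2}$ is the radius $\bar r^\star_\eps$ that appears in the conjecture of \cite{MS}.}
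\end{remark}

\section{Efficiency in the non-asymptotic and asymptotic frameworks}\label{s:main}

\subsection{General results}

\begin{thm}\label{thm:na}
(Non-asymptotic framework) Consider the GSM (\ref{gsm}) and let $\beta\in\,]0,1[$. There exists a constant $C_\beta$ such that, for every $\alpha\in\,]0,1-\beta[$ and every class $\cT$ among $\cM_k$, $\cC_k$, $\cP_k$ $(k\in\mathbb N)$ and $\cM_\infty$,
$$
\Big|\inf_{a,b,\eps}\eff(\cT)-\gamma(\cT)\Big|\le\frac{C_\beta}{(\ln(1/\alpha))^{1/4}},
$$
where $\gamma(\cT)$ is given in (\ref{gam}). The same holds if $b$ is required to be non-increasing.
\end{thm}

\begin{pf}{Theorem \ref{thm:na}}
For large $x=\ln(1/\alpha)$, Propositions \ref{prop:mm} and \ref{prop:up} give $\eff(\cT)\ge\gamma(\cT)-Cx^{-1/4}$ in every problem. Proposition \ref{prop:low} gives $\eff(\cT)\le\gamma(\cT)+Cx^{-1/4}$ in the problem (\ref{ex}), where $b$ is non-increasing. The remaining values of $x$ are covered by enlarging $C_\beta$.
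\end{pf}

Three consequences, all for fixed $\beta$ and small $\alpha$, deserve mention.
\begin{itemize}
\item With the right bandwidth, the cut-off test has radius at most $(\sqrt2+o(1))\,\tilde r_\eps$, uniformly in $(a,b,\eps)$. The growth conditions of Proposition 4.1 of \cite{MS} are not needed, and $\sqrt2$ is the best constant.
\item Since $2/3>1-1/e$, adding two cut-off statistics gives a better worst-case guarantee than taking a union of any number of cut-off tests.
\item Within $\cC_k$ and $\cP_k$, the limiting worst-case efficiency is attained by a rounded Ingster filter. No non-linear use of $k$ such statistics improves it.
\end{itemize}

For the asymptotic framework, define, for $0<y\le1$,
$$
J(y)=\int_0^1\Big(1-\frac y{1-\sqrt z}\Big)_+^2dz=1+4y-5y^2+2y(2+y)\ln y,
$$
and let
$$
\gamma_G=\min_{0<y\le1}\big[y+\sqrt{J(y)}\big].
$$
Numerically, $\gamma_G\approx0.5957$ and $\gamma_G^{-1/2}\approx1.2957$.

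\begin{thm}\label{thm:as}
(Asymptotic framework) Fix $\alpha,\beta\in\,]0,1[$ with $\alpha+\beta<1$, and any sequence $b$ satisfying (\ref{G}). For every ellipsoid $\Ea$,
$$
\liminf_{\eps\to0}\eff(\cM_1)\ge\gamma_G,
$$
and there exists an ellipsoid for which equality holds.
\end{thm}

\begin{pf}{Theorem \ref{thm:as}}
By Proposition \ref{prop:as}, $\eff(\cM_1)\sim G_\eps(\kappa)/M_\eps$. Define a step function on $[0,\infty[$ by $\chi(z)=a_j^{-2}$ for $\kappa^2\eps^4B_{j-1}\le z<\kappa^2\eps^4B_j$. Then
$$
M_\eps=\min_{z\ge0}\big[\chi(z)+\sqrt z\big],\qquad\kappa^2V(\lambda)^2=\int_0^\infty\Big(1-\frac\lambda{\chi(z)}\Big)_+^2dz .
$$
Since $\chi(z)\ge M_\eps-\sqrt z$, we get $\kappa V(yM_\eps)\ge M_\eps\sqrt{J(y)}$ for $0<y\le1$. As $\gamma_G\le1$, it follows that $G_\eps(\kappa)\ge\gamma_GM_\eps$.

For equality, choose integers $0=d_0<d_1<\cdots$ with $B_{d_{i-1}}/B_{d_i}\to0$. Starting from $\rho_1=1$, put
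$$
a_j^{-2}=\rho_i\Big(1-\sqrt{B_{j-1}/B_{d_i}}\Big)\quad(d_{i-1}<j\le d_i),\qquad\rho_{i+1}=a_{d_i}^{-2}/2 .
$$
The sequence $a$ increases to infinity. Define $\eps_i\to0$ by $\kappa\eps_i^2\sqrt{B_{d_i}}=\rho_i$. Then $a_{D+1}^{-2}+\kappa\eps_i^2\sqrt{B_D}$ equals $\rho_i$ for $d_{i-1}\le D<d_i$ and is larger otherwise. Hence $M_{\eps_i}=\rho_i$.

By (\ref{G}), at $\eps=\eps_i$ the function $\chi(\rho_i^2z)/\rho_i$ converges to $1-\sqrt z$ on $]0,1[$, and to $0$ uniformly on $[1,\infty[$. Dominated convergence gives $\kappa V(y\rho_i)/\rho_i\to\sqrt{J(y)}$ for each $y\in\,]0,1]$. Thus $G_{\eps_i}(\kappa)/M_{\eps_i}\to\gamma_G$.
\end{pf}

\subsection{The example of a mildly ill-posed inverse problem}

We now return to the setting of the conjecture in \cite{MS}, namely
\begin{equation}\label{mild}
a_j\asymp j^s,\qquad b_j\asymp j^{-t},\qquad s>0,\ t\ge0 .
\end{equation}
Condition (\ref{G}) holds here, and the direct problem is included.

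\subsubsection{Multiple cut-off tests do not give the sharp constant}

\begin{thm}\label{thm:mild}
Assume (\ref{mild}), and fix $\alpha,\beta\in\,]0,1[$ with $\alpha+\beta<1$.
\begin{itemize}
\item[(a)] $\limsup_{\eps\to0}\eff(\cM_\infty)<1$.
\item[(b)] If $a_jj^{-s}$ and $b_jj^t$ converge, then
$$
\lim_{\eps\to0}\eff(\cM_1)=\Big(\frac2{(p+1)(p+2)}\Big)^{1/(p+2)},\qquad p=\frac{4t+1}{2s}.
$$
\end{itemize}
\end{thm}

By Proposition \ref{prop:as} and Remark \ref{rem:star}, part (a) implies the conjecture, for every choice of bandwidth. Part (b) is a short computation from the known sharp asymptotics. The proof of (a) uses the uniqueness in the Neyman--Pearson lemma, as is done in \cite{JN} to rule out sharp adaptation. We combine it with a splicing property of the acceptance regions in $\cM_\infty$.

\medskip
\begin{pf}{Theorem \ref{thm:mild}}
Suppose that (a) fails. Along a sequence $\eps\to0$, there are then tests $\Psi\in\cM_\infty$ with $r_\eps^2(\Psi)\le(1+o(1))G_\eps(\kappa)$. We keep the notation of the proof of Proposition \ref{prop:as}.

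\medskip\noindent{\bf A sharp test agrees with the Ingster test:}
Let $\kappa'\in[\kappa,2\kappa]$. By (\ref{mild}), both $V^2$ and $\sum_{j:\phi_j>0}\sigma_j^4$ are of order $\eps^4\lambda^{-(4t+1)/(2s)}$. By (\ref{foc}), $G_\eps(\kappa')=\kappa'\sum_j\sigma_j^4\phi_j/V\le V/c_1$ for some constant $c_1>0$. Hence
$$
G_\eps(\kappa)\le\lambda+\kappa V\le\big(1-c_1(\kappa'-\kappa)\big)G_\eps(\kappa').
$$
We may therefore let $\kappa'\to\kappa$ so slowly that $r_\eps^2(\Psi)<G_\eps(\kappa')$. Then $\Pb_\pi(\Psi=0)\le\beta=\Phi(t_{1-\alpha}-u)$, so the expectation in (\ref{NP}) tends to $0$. The limit law of $L$ has no atom, and (\ref{lan}) gives
\begin{equation}\label{agree}
\Pb_0\big(\Psi\ne\one_{\{W>t_{1-\alpha}\}}\big)\to0 .
\end{equation}

\noindent{\bf Splicing:}
Let $Z$ and $Z'$ be independent samples from the null law. For an integer $d$, let $Z''=(Z_1,\dots,Z_d,Z'_{d+1},Z'_{d+2},\dots)$, which has the same law. Suppose that $\Psi$ accepts both $Z$ and $Z'$, and that $T_d(Z)\le T_d(Z')$. Then $T_D(Z'')=T_D(Z)$ for $D\le d$, and $T_D(Z'')\le T_D(Z')$ for $D>d$. So $\Psi$ accepts $Z''$. Applying (\ref{agree}) to the three samples, we obtain
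\begin{equation}\label{splice}
\Pb\big(T_d(Z)<T_d(Z'),\ W(Z)<t_{1-\alpha},\ W(Z')<t_{1-\alpha},\ W(Z'')>t_{1-\alpha}\big)\to0 .
\end{equation}

\noindent{\bf The contradiction:}
Take $d=\lfloor\eta\lambda^{-1/(2s)}\rfloor$, with a fixed $\eta>0$ so small that $\phi_j\ge1/2$ for $j\le2d$. By (\ref{mild}), there are constants $\eta',c_2>0$ such that $\phi_j-\phi_{j'}\ge c_2$ whenever $j\le\eta'd$ and $d/2<j'\le d$. On each of the ranges $[1,\eta'd]$, $]d/2,d]$ and $]d,2d]$, the sum of the $\sigma_j^4$ is of order $V^2$. Put
$$
(W_0,W_1,W_2)=\frac1{\sqrt2\,V}\Big(T_d,\ T(\phi\one_{[d]}),\ T(\phi)-T(\phi\one_{[d]})\Big).
$$
These variables have bounded variances under $\Pb_0$. The third is independent of the first two, and its variance is bounded away from $0$. The covariance matrix of $(W_0,W_1)$ has determinant
$$
V^{-4}\sum_{j<j'\le d}\sigma_j^4\sigma_{j'}^4(\phi_j-\phi_{j'})^2,
$$
which is also bounded away from $0$. By Lyapunov's theorem, $(W_0,W_1,W_2)$ has a non-degenerate Gaussian limit along a subsequence. With primes referring to $Z'$, the event in (\ref{splice}) reads
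$$
W_0<W_0',\qquad W_1+W_2<t_{1-\alpha},\qquad W_1'+W_2'<t_{1-\alpha},\qquad W_1+W_2'>t_{1-\alpha}.
$$
These inequalities define a non-empty open subset of $\mathbb R^6$, which has positive probability under the limit law. This contradicts (\ref{splice}) and proves (a).

\medskip\noindent{\bf The constant in (b):}
There is a constant $H>0$ such that $\kappa\sqrt{B_D}\sim Ha_{D+1}^p$ as $D\to+\infty$. A Riemann sum gives, as $\lambda\to0$,
$$
\kappa^2\eps^{-4}V(\lambda)^2\sim gH^2\lambda^{-p},\qquad g=\int_0^1(1-y)^2py^{p-1}dy=\frac2{(p+1)(p+2)} .
$$
The optimal $D$ tends to infinity, the optimal $\lambda$ tends to $0$, and $a_{D+1}/a_D\to1$. Therefore
$$
M_\eps\sim\min_{y>0}\big[y+H\eps^2y^{-p/2}\big],\qquad G_\eps(\kappa)\sim\min_{\lambda>0}\big[\lambda+\sqrt g\,H\eps^2\lambda^{-p/2}\big].
$$
The substitution $\lambda=g^{1/(p+2)}y$ shows that the second minimum is $g^{1/(p+2)}$ times the first.
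\end{pf}

\subsubsection{Non-asymptotic behavior of the cut-off test}

For $a_j=j$ and $b_j=1/j$, Theorem \ref{thm:mild}(b) gives the limiting efficiency $(8/63)^{2/9}\approx0.632$ at every level. This value does not hold uniformly in $\eps$. In fact, this fixed problem already realizes the worst case of Theorem \ref{thm:na} for $\cM_1$.

\begin{proposition}\label{prop:half}
Let $a_j=j^s$ and $b_j=j^{-s}$, with $s>0$, and fix $\beta\in\,]0,1[$. Then
$$
\lim_{\alpha\to0}\ \inf_{\eps>0}\ \eff(\cM_1)=1/2 .
$$
\end{proposition}

\begin{pf}{Proposition \ref{prop:half}}
The lower bound is contained in Theorem \ref{thm:na}. For the upper bound, let $x=\ln(1/\alpha)$, $n=\lfloor x^{1/4}\rfloor$, $\rho=n^{-s}$, $y_j=\rho j^{2s}$ and $\eps^2=\rho^2/(2x)$. Then $a_j^2=y_j/\rho$ and $2x\sigma_j^2=\rho y_j$. For small $\alpha$, we have $y_n=n^s\ge2$ and $\sigma_n^2\le e^n\sigma_1^2$.

For $\lambda=\rho/2$, we have $2x\phi_j\sigma_j^2=\rho y_j(1-y_j/2)_+\le\rho/2$, and this vanishes for $j\ge n$. Lemma \ref{lem:N}(a) and Proposition \ref{prop:mm} give $\tilde r_\eps^{\,2}\le(1+o(1))\rho$.

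Consider a cut-off test with bandwidth $D$. Put $\theta_1^2=(1-2/n)^2\rho\min(y_D,2)$. If $y_D<2$, so that $D<n$, put also $\theta_{D+1}^2=(1-2\rho)\rho/y_{D+1}$. Set the other coordinates to $0$. Then $\theta\in\Ea$, and $\theta$ is missed by Lemma \ref{lem:block}, applied to the block $[D\wedge n]$.

Finally, $y_D+1/y_{D+1}\ge2-o(1)$ uniformly in $D$. Indeed, either $y_{D+1}\le1/2$, or $D$ is large and $y_D/y_{D+1}=1-o(1)$. Thus $\|\theta\|^2\ge(2-o(1))\rho$, uniformly in $D$.
\end{pf}

\section{Conclusions}\label{s:conc}

We have identified how far the cut-off bounds of \cite{MS} can be improved. For fixed $\beta$ and $\alpha\to0$, the worst loss in radius over all problems tends to $\sqrt2$ for one cut-off test and to $\sqrt{e/(e-1)}$ for arbitrary unions. It tends to $\sqrt{1+1/k}$ for the best use of $k$ cut-off statistics. For fixed $\alpha$ and $\beta$ and $\eps\to0$, under (\ref{G}), the worst loss of one cut-off test is $\gamma_G^{-1/2}$. In that regime, no union of cut-off tests removes the loss under (\ref{mild}).

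Some questions remain open. Theorem \ref{thm:na} locates the worst-case efficiency at a given level only up to its remainder, so it is informative only for small $\alpha$. It does not cover the case where $\beta$ tends to $0$ as well. The proof of Theorem \ref{thm:mild}(a) is by contradiction and does not give the value of the gap. Finally, the ellipsoid was known throughout, and we have not studied the corresponding constants for adaptive tests.

\begin{thebibliography}{99}

\bibitem{Baraud} Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. {\em Bernoulli}, 8:577--606, 2002.

\bibitem{BHL} Y. Baraud, S. Huet and B. Laurent. Adaptive tests of linear hypotheses by model selection. {\em Ann. Statist.}, 31:225--251, 2003.

\bibitem{DLM} D. L. Donoho, R. C. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. {\em Ann. Statist.}, 18:1416--1437, 1990.

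\bibitem{E90} M. S. Ermakov. Minimax detection of a signal in a Gaussian white noise. {\em Theory Probab. Appl.}, 35:667--679, 1990.

\bibitem{E08} M. S. Ermakov. Nonparametric hypothesis testing with small type I or type II error probabilities. {\em Problems Inform. Transmission}, 44:119--137, 2008.

\bibitem{Ingster} Yu. I. Ingster. Asymptotically minimax hypothesis testing for nonparametric alternatives, I--III. {\em Math. Methods Statist.}, 2:85--114, 171--189, 249--268, 1993.

\bibitem{ISS} Yu. I. Ingster, T. Sapatinas and I. A. Suslina. Minimax signal detection in ill-posed inverse problems. {\em Ann. Statist.}, 40:1524--1549, 2012.

\bibitem{IS} Yu. I. Ingster and I. A. Suslina. {\em Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Lecture Notes in Statistics 169, Springer, 2003.

\bibitem{JN} P. Ji and M. Nussbaum. Sharp minimax adaptation over Sobolev ellipsoids in nonparametric testing. {\em Electron. J. Stat.}, 11:4515--4562, 2017.

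\bibitem{Kim} I. Kim. High-confidence minimax testing with prescribed errors. arXiv:2606.31593, 2026.

\bibitem{LLM} B. Laurent, J.-M. Loubes and C. Marteau. Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. {\em Electron. J. Stat.}, 6:91--122, 2012.

\bibitem{LM} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. {\em Ann. Statist.}, 28:1302--1338, 2000.

\bibitem{MM} C. Marteau and P. Math\'e. General regularization schemes for signal detection in inverse problems. arXiv:1304.0943, 2013.

\bibitem{MS} C. Marteau and T. Sapatinas. A unified treatment for non-asymptotic and asymptotic approaches to minimax signal detection. arXiv:1406.5387, 2014.

\bibitem{SJ} S. Schluttenhofer and J. Johannes. Adaptive minimax testing in inverse Gaussian sequence space models. arXiv:2002.07623, 2020.

\bibitem{Spokoiny} V. G. Spokoiny. Adaptive hypothesis testing using wavelets. {\em Ann. Statist.}, 24:2477--2498, 1996.

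\bibitem{WW} Y. Wei and M. J. Wainwright. The local geometry of testing in ellipses: tight control via localized Kolmogorov widths. arXiv:1712.00711, 2017.

\end{thebibliography}

\end{document}
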